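# Efficient Active Learning of Trees with Arbitrary Quartet and Triplet Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the agnostic learning of a tree on $n$ items from comparisons. The learner may ask how any four items pair up or, for a hierarchical clustering, which of three items is the odd one out. The answers need not agree with any tree, and the goal is to contradict at most $1+\epsilon$ times as many of them as the best tree does. To our knowledge, no polynomial time algorithm was known to come within a constant factor of the optimum, even when given every answer.

We propose an algorithm, `tree-split`, which attains the factor $1+\epsilon$ with $n\,\mathrm{poly}(\log n,1/\epsilon)$ queries, in time $n\,\mathrm{poly}(\log n,1/\epsilon)+n2^{\mathrm{poly}(1/\epsilon)}$. In particular, Minimum Quartet Inconsistency and Minimum Rooted Triplet Inconsistency on complete instances admit randomised polynomial time approximation schemes. A lower bound shows that the dependence on $n$ is optimal up to logarithmic factors.

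## 1 Introduction

In hierarchical clustering, in the learning of latent tree models and in phylogenetics, a tree must be assembled from judgements about a few items at a time. An annotator says which of three objects is least like the other two, or a statistical test says how four variables or species pair up. Such judgements are costly, and their errors can be systematic, so that repeating a question does not help. One would like to ask few questions, compute quickly, and return a tree that fits all the answers almost as well as the best tree.

Formally, every set of four items, or *quartet*, carries one of its three pairings as a label. The loss of a tree is the number of labels it contradicts. Minimising this loss is the *Minimum Quartet Inconsistency* problem, which is NP-hard (Berry et al., 1999).

Jiang et al. (2001) showed that the loss can be minimised up to an additive error $\epsilon n^4$. This guarantee is weak when most labels are correct, since it allows every small subtree to be wrong. The best known multiplicative ratio is $O(n^2)$, and it was left open whether a constant ratio is possible (Jiang et al., 2000; see also Gramm and Niedermeier, 2003). For rooted trees and triplets, the best ratio we know of is $n-2$ (see Byrka et al., 2010).

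**Our contributions** We obtain the ratio $1+\epsilon$ for both problems, with an active algorithm that reads a vanishing fraction of the labels and runs in near-linear time for fixed $\epsilon$. Theorem 1 covers quartets, and allows weighted items and random labels. Corollary 1 covers hierarchical clustering from triplets. Theorem 2 shows that $\Omega(n\log n+n/\epsilon^2)$ queries are necessary.

## 2 Background and Preliminaries

**Notation** Let $V$ be a set of $n\ge4$ items with positive integer weights $w_v$. For $S\subset V$, let $w(S)$ be the sum and $\omega(S)$ the product of the weights in $S$. Put
$$W_k=\sum_{|S|=k}\omega(S),\qquad W=W_4,\qquad m=W/W_3 .$$
Newton's inequality $W_2W_4\le W_3^2$ gives
$$mW_2\le W_3. \tag{1}$$

**Trees and quartets** A *tree* on $V$ is unrooted, has leaf set $V$, and has internal nodes of degree three. A tree $T$ induces a pairing $T|q$ on each quartet $q$, and these pairings determine $T$. We write $T|U$ for the restriction of $T$ to $U\subset V$. The distance between two trees on the same items is $D(T,T')=\sum_q\omega(q)\mathbf 1\{T|q\ne T'|q\}$.

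**The active learning setting** An *instance* attaches to each quartet $q$ an arbitrary unknown distribution on its three pairings. A query to $q$ returns an independent draw $Y_q$. The loss of a tree is
$$L(T)=\sum_q\omega(q)\,\mathbb P(Y_q\ne T|q),$$
and it satisfies
$$|L(T)-L(T')|\le D(T,T')\le L(T)+L(T'). \tag{2}$$
Unit weights and point masses give Minimum Quartet Inconsistency. We fix a minimiser $T^*$, and write $L^*=L(T^*)$ and $\nu=L^*/W$.

**Probes and votes** A *probe* is a set $t$ of three items, drawn with probability $\omega(t)/W_3$. In a tree $T$, the paths between its members meet at a node $\mathrm{med}_T(t)$. Each of the three branches at this node contains one member of $t$. Let $T_t(v)\in t$ be the member whose branch contains the item $v$.

The *vote* $Y_t(v)$ is the partner of $v$ in a fresh label of $t\cup\{v\}$, with $Y_t(v)=v$ if $v\in t$. The error rate of $v$ is $\eta(v)=\mathbb P(Y_t(v)\ne T^*_t(v))$, where $t$ is a random probe. Each quartet decomposes into an item and a probe in four ways, so
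$$W_3\sum_v w_v\eta(v)=4L^*. \tag{3}$$

**Pointers** A *pointer* is a pair $(t,i)$ with $i\in t$. It designates the set $H_T(t,i)$ of edges in the branch at $\mathrm{med}_T(t)$ that contains $i$. Two pointers $(t,i)$ and $(t',i')$ *meet* in $T$ if their sets share an edge. By Lemma 1, this happens exactly when
$$|\{j\in t':T_t(j)=i\}|\ge2,\quad\text{or}\quad |\{j\in t:T_{t'}(j)=i'\}|\ge2,\quad\text{or}\quad T_t(i')=i. \tag{4}$$

### 2.1 Related literature

**Comparison to independent noise** With correct answers, $O(n\log n)$ adaptive queries determine a tree (Pearl and Tarsi, 1986). The same order suffices when answers are corrupted independently, for quartets (Brown and Truszkowski, 2013) and for triplets (Emamjomeh-Zadeh and Kempe, 2018). The view of a query as a direction at a node comes from these works. Their guarantees require a true tree and independent errors.

**Comparison to approximation and exact algorithms** The additive scheme of Jiang et al. (2001) compresses a tree into a bounded number of bins. We use this idea in Lemma 7, together with the sampling method of Goldreich et al. (1998). Chatziafratis et al. (2021) study the maximisation of agreements on incomplete instances, which gives no multiplicative control of the errors. Exact algorithms are efficient when $L^*$ is very small (Gramm and Niedermeier, 2003; Guillemot and Mnich, 2013).

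**Novelty of our results in comparison to ranking** For rankings from pairwise preferences, random pivots give a constant ratio (Ailon et al., 2008). Kenyon-Mathieu and Schudy (2007) obtain $1+\epsilon$ by splitting an instance until its loss is large enough for an additive scheme. Ailon (2012) makes their method query efficient. We follow the same plan, and we postpone ambiguous items as Karpinski and Schudy (2009) do.

Trees raise two further difficulties. First, a subproblem must remember the rest of the tree as one heavy item, so its quartets have very unequal weights. Second, wrong answers about the vicinity of a pivot can tear apart a large subtree attached there. We handle the first with weighted probes and inequality (1). We handle the second with a grouping rule and the repair bound of Lemma 4.

## 3 Main Theoretical Results

### 3.1 The `tree-split` algorithm

The algorithm uses a density threshold $\theta$, accuracies $\tau$ and $\gamma$, a failure probability $\zeta$ and a maximal depth $r_0$. Their values are given in (7). Every *estimate* below is an average over $s$ fresh independent trials.

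**Splitting** Let $U\subset V$, let $p\subset U$ be a probe, called the *pivot*, and let $f:U\to p$ fix each member of $p$. For $i\in p$, the $i$-th *child* instance consists of the items $U_i=f^{-1}(i)$ and one merged item of weight $w(U\setminus U_i)$. To query a quartet containing the merged item, we replace it by a member of $U\setminus U_i$ drawn in proportion to weight.

Trees $T_i$ for the three children are *glued* by identifying their merged leaves. The trees obtained in this way are those having a node whose branches carry the sets $U_i$. We say that they *respect* $f$. The loss of a glued tree on the quartets of $U$ is
$$L_U=L_0+\sum_{i\in p}L_i(T_i). \tag{5}$$
Here $L_i$ is the loss in child $i$, which accounts for the quartets with at least three members in $U_i$. The term $L_0\ge0$ accounts for the other quartets, and depends only on $f$.

**Two subroutines** The routine `rough` draws a pivot $p$ and splits $V$ with $f(v)=Y_p(v)$. It recurses to depth $\lceil35\log(1/\tau)\rceil$, and returns an arbitrary tree at that depth or on at most three items. It serves only to gauge $\nu$. The routine `dense`, described in Lemma 7, has expected loss at most $L^*+30\gamma W$.

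**Screening rule** To test an item $v$, draw independent probes $t,t'$. Record a *conflict* if neither contains $v$ and the pointers $(t,Y_t(v))$ and $(t',Y_{t'}(v))$ fail (4), evaluated with votes in place of $T$. Let $\hat\kappa(v)$ be an estimate of the probability of a conflict.

**Grouping rule** Given $U$, a pivot $p\subset U$ and a resolution $\rho$, draw $s$ probes from $V$. On each, collect one vote for every item of $U$. Let $\hat g(u,v)$ be the fraction of these probes on which one of the following holds:

- at least two members of $p$ have the same vote, and the votes of $u$ and $v$ both differ from it;
- the members of $p$ have three different votes, and $u$ and $v$ have the same vote.

This measures how far the paths from the pivot to $u$ and to $v$ run together.

Scan $U$, and make $v$ a *centre* if $\hat g(v,v)>32\rho$ and $\hat g(u,v)\le18\rho$ for all earlier centres $u$. Stop if $\lceil1/\rho\rceil$ centres have been found. Link every item $v$ to every centre $u$ with $\hat g(u,v)>6\rho$. The *groups* are the connected components.

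Each member of $p$ is sent to its own side, and the rest of its group follows it, with ties broken arbitrarily. Every other group is sent to the side chosen by the weighted plurality of the votes $Y_p(v)$ of its members. This defines $f$.

**Algorithm 1:** `tree-split`, with remaining depth $r$ (initially $r_0$)

1. If there are at most three items, or $r=0$, return any tree.
2. Run `rough` $\lceil\log_2(2/\zeta)\rceil$ times and estimate $L/W$ for each output. Let $\hat\nu$ be the smallest estimate plus $2\tau$.
3. If $\hat\nu>\theta/2$, return the output of `dense`.
4. Set $\rho=\hat\nu^{1/8}$, $R=\{v:\hat\kappa(v)>\rho^2/2\}$ and $U=V\setminus R$. If $|U|<3$, return any tree.
5. Draw a probe $p$ conditioned on $p\subset U$, and compute $f$ by the grouping rule.
6. Solve the three children with remaining depth $r-1$, and glue the results into $T^\circ$.
7. Attach each $v\in R$ to an edge $e$ of $T^\circ$ that minimises an estimate of
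$$\mathrm{err}(v,e)=\mathbb P\big(t\subset U,\ e\notin H_{T^\circ}(t,Y_t(v))\big),$$
using the same trials for all $e$. Return the resulting tree $\hat T$.

### 3.2 Theoretical guarantees for `tree-split`

**Theorem 1.** *Let $\epsilon,\xi\in(0,1)$ and $\Lambda=\log(w(V)/\xi)$. On every instance, `tree-split` returns a tree with*
$$\mathbb E\,L(\hat T)\le(1+2\epsilon)L^*+\xi .$$
*It makes at most $n\,\mathrm{poly}(\Lambda/\epsilon)$ queries and runs in time $n\,\mathrm{poly}(\Lambda/\epsilon)+n2^{\mathrm{poly}(1/\epsilon)}$.*

*When run with parameters $(\epsilon/40,\epsilon/80)$, it satisfies $L(\hat T)\le(1+\epsilon)L^*$ with probability at least $9/10$.*

For unit weights and fixed labels, $\epsilon<n^{-4}$ forces an exact solution. The running time therefore cannot be polynomial in both $n$ and $1/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.3 Sketch proof of Theorem 1

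The complete proof is in Appendices B and C.

**Bounding the cost of one split** Give each node of $T^*$ the probability that it is the median of a random probe. Moving an item along a path then costs in proportion to the mass of that path.

A fractional Helly inequality shows that the items which pass screening have error rate at most $\rho$ (Lemmas 1 and 2). Their votes reveal path masses up to $O(\rho)$, so grouping separates only items whose paths part near the pivot (Lemma 3). A wrong vote on the pivot can then be repaired by a move of mass $O(\rho)$ (Lemma 4). By (3), the split costs $O(\rho L^*)$ in expectation. Reinserting the postponed items costs no more than this (Lemma 8).

**Summing over the recursion** The depth is logarithmic, so a loss of $\epsilon L^*$ per level would be too much. However, $\rho$ is at most a constant times a fixed power of $\nu$, plus a negligible term (Lemma 6). Moreover, each split settles a constant fraction of the quartet weight (Lemma 5). Any loss passed to the children thus becomes denser, and the costs add up like a geometric series. A concave potential makes this precise.

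### 3.4 Lower bound

**Theorem 2.** *There is $c>0$ such that the following holds for all large $n$ and all $\epsilon\in(0,1)$. Suppose an algorithm makes at most $Q$ queries and, on every instance with unit weights, achieves $L(\hat T)\le(1+\epsilon)L^*$ with probability at least $2/3$. Then $Q\ge c(n\log n+n/\epsilon^2)$.*

The proof is in Appendix D. The first term already holds for fixed labels.

### 3.5 Hierarchical clustering from triplets

In the rooted setting, every set of three items has an arbitrary distribution over its odd one out. The loss $L^{\rm tri}$ of a rooted binary tree is the expected number of labels it contradicts.

**Corollary 1.** *With probability at least $9/10$, one can find a rooted binary tree with $L^{\rm tri}\le(1+\epsilon)\min L^{\rm tri}$, using $n\,\mathrm{poly}(\log n,1/\epsilon)$ triplet queries and time $n\,\mathrm{poly}(\log n,1/\epsilon)+n2^{\mathrm{poly}(1/\epsilon)}$.*

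## 4 Discussion and Perspectives

**Sharper rates** The polynomials in Theorem 1 have very large degree, and we do not claim that the algorithm is practical. We do not know whether the rate in Theorem 2 can be attained in polynomial time for fixed $\epsilon$.

**Other weightings** The proof uses the product form of the quartet weights, both in (1) and in Lemma 5. It would be of interest to determine which other weightings admit an approximation scheme.

## A Extension of the results to rooted trees

*Proof of Corollary 1.* Give the items unit weight and add an item $o$ of weight $N=\lceil4n^4/\xi\rceil$. Trees on $V\cup\{o\}$ correspond to rooted binary trees on $V$. A quartet containing $o$ is labelled by pairing $o$ with the reported odd one out. The other quartets receive any fixed label.

Then $NL^{\rm tri}\le L\le NL^{\rm tri}+n^4$. Theorem 1 gives
$$\mathbb E L^{\rm tri}(\hat T)\le(1+2\epsilon)\min L^{\rm tri}+(3n^4+\xi)/N\le(1+2\epsilon)\min L^{\rm tri}+\xi,$$
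with $\Lambda=O(\log(n/\xi))$. Distinct rooted trees differ on some triplet, so the last paragraph of Appendix B applies unchanged. ∎

## B Proof of the approximation guarantee

Define the absolute constants
$$\alpha=1/1280,\qquad K=26000/(0.98^{-\alpha}-1). \tag{6}$$
The parameters are computed once, from the $W$ and $n$ of the initial instance:
$$\begin{gathered}\theta=\Big(\frac{\epsilon}{4K}\Big)^{1/\alpha},\qquad \gamma=\frac{\epsilon}{60}\Big(\frac\theta{24}\Big)^{160},\qquad r_0=\Big\lceil100\log\frac{2W}\xi\Big\rceil,\qquad \zeta=\frac{\xi}{200W},\\ \rho_0=\min\Big\{\frac{\epsilon}{Kr_0},\Big(\frac\theta{20}\Big)^{1/8}\Big\},\qquad \tau=\rho_0^8,\qquad s=\lceil C\tau^{-2}\log(n/\zeta)\rceil .\end{gathered} \tag{7}$$
From now on, all other notation refers to the instance of the current call.

An estimate is *accurate* if it is within $\tau$ of its expectation given the earlier steps. A step is *successful* if its estimates are accurate. In step 5 this covers all pairs $u,v$, and in step 7 all pairs $v,e$. In step 2 we also require that some run of `rough` has at most twice its expected loss.

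For a large enough absolute constant $C$, the inequalities of Hoeffding and Markov show that a given call has an unsuccessful step with probability at most $\zeta$. If step 2 is successful and step 4 is reached, then
$$\nu\le\rho^8,\qquad\tau\le\rho^8,\qquad\rho\le1/100. \tag{8}$$

We begin with three facts about pointers. The second is the fractional Helly inequality of Abbott and Katchalski (1979), for trees.

**Lemma 1.**

*(i) Two pointers meet in $T$ if and only if (4) holds.*

*(ii) For any finite measure $P$ on the pointers of $T$,*
$$\Big(\min_eP(e\notin H_T)\Big)^2\le(P\otimes P)(\text{the two pointers do not meet}).$$

*(iii) Let $t,t'$ be independent probes and let $\ell\ge0$ be a function on quartets. The sum of $\ell$ over the quartets $t\cup\{j\}$ with $j\in t'\setminus t$, and $t'\cup\{j\}$ with $j\in t\setminus t'$, has expectation at most $8\sum_q\omega(q)\ell(q)/W$.*

*Proof.* (i) Let $x,x'$ be the medians and $H,H'$ the branches. The first condition in (4) says that $x'\ne x$ and that $x'$ lies in $H$. All three edges at $x'$ then belong to $H$, so the pointers meet. The second condition is symmetric. Under the third, the edge at the leaf $i'$ lies in both branches.

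Suppose that all three fail. If $x=x'$, then $H$ and $H'$ are different branches at one node. Otherwise each points away from the other median. In both cases they are disjoint.

(ii) Let $\beta$ be the minimum. Root $T$ at a leaf, so that every branch has a unique top edge. List the branches of the pointers as $H_1,H_2,\dots$, in nonincreasing order of the depth of their top edge, with masses $P_1,P_2,\dots$.

If $l\ge j$ and $H_l$ meets $H_j$, then $H_l$ contains the top edge of $H_j$. The branches missing that edge have mass at least $\beta$. Hence the branches $H_l$ with $l>j$ that are disjoint from $H_j$ have mass at least $\beta-\sum_{l<j}P_l$. The right-hand side in (ii) is therefore at least
$$2\sum_jP_j\Big(\beta-\sum_{l<j}P_l\Big)_+\ge2\int_0^\beta(\beta-u)\,du=\beta^2 .$$

(iii) We have $\mathbb P(j\in t')\le w_jW_2/W_3$. Each of the two sums thus has expectation at most $4(W_2/W_3^2)\sum_q\omega(q)\ell(q)$. By (1), $W_2/W_3^2\le1/W$. ∎

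**Lemma 2.** *If steps 2 and 4 are successful, then $\eta(v)\le\rho$ for all $v\in U$, and*
$$w(R)W_3\le32L^*/\rho^2,\qquad \mathbb P(t\not\subset U)\le w(R)/m\le32\rho^6 .$$
*In particular $|U|\ge3$.*

*Proof.* Let $\kappa^*(v)$ be the probability that $t$ and $t'$ avoid $v$ and that $(t,Y_t(v))$ and $(t',Y_{t'}(v))$ do not meet in $T^*$. Parts (i) and (iii) of Lemma 1, with (8), give
$$|\hat\kappa(v)-\kappa^*(v)|\le8\nu+\tau\le\rho^2/4 .$$
Two correct pointers both contain the edge at $v$, so $\kappa^*(v)\le2\eta(v)$.

Now work in $T^*|(V\setminus\{v\})$, and let $P$ be the law of $(t,Y_t(v))$ restricted to $v\notin t$. If $v$ is attached to an edge $e$, its quartets cost $w_vW_3P(e\notin H)$. Since $T^*$ is optimal, $\min_eP(e\notin H)=\eta(v)$. Condition (4) is unaffected by the removal of $v$, so Lemma 1(ii) gives $\kappa^*(v)\ge\eta(v)^2$.

It follows that $\eta\le\rho$ on $U$ and $\eta\ge\rho^2/8$ on $R$. Equation (3) now bounds $w(R)W_3$. Finally, $\mathbb P(t\not\subset U)\le w(R)W_2/W_3\le w(R)/m\le32\nu/\rho^2$. ∎

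Fix a pivot $p$ and root $T^*$ at $z=\mathrm{med}_{T^*}(p)$. Write $u\wedge v$ for the lowest common ancestor, and $[z,x]$ for the set of nodes on the path from $z$ to $x$. Let $\mu$ be the law of $\mathrm{med}_{T^*}(t)$ for a random probe $t$. Define a version of the Gromov product by
$$g(u,v)=\mu([z,u\wedge v])\,\mathbf 1\{u\wedge v\ne z\}.$$
It satisfies $g(u,v)\le g(v,v)$ and $g(u,v')\ge\min\{g(u,v),g(v,v')\}$.

**Lemma 3.** *If steps 2, 4 and 5 are successful, then every group lies within one branch at $z$, and $g(v,v')\le38\rho$ whenever $v$ and $v'$ are in different groups.*

*Proof.* Suppose that the votes on a probe with median $x$ are correct. If $x\ne z$, at least two members of $p$ point towards $z$. The probe then counts in $\hat g(u,v)$ exactly when $x\in[z,u]\cap[z,v]$. If $x=z$, it counts exactly when $u$ and $v$ share a branch. With correct votes, a probe therefore counts with probability $g(u,v)$.

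At most five votes are involved, all for items of $U$. By Lemma 2, $|\hat g-g|\le5\rho+\tau\le6\rho$. A link thus implies $g>0$, which proves the first claim.

Distinct centres satisfy $g(u,u)>26\rho$ and $g(u,u')\le24\rho$. In a branch with several centres, the path to each centre has a part of mass more than $2\rho$ that it shares with no other centre. So there are at most $3+1/(2\rho)<1/\rho$ centres, and the scan is completed.

Now let $g(v,v')>38\rho$. Then $\hat g(v,v)>32\rho$, so some centre $u$, possibly $v$ itself, has $\hat g(u,v)>18\rho$. This gives $g(u,v)>12\rho$, hence $g(u,v')>12\rho$ and $\hat g(u,v')>6\rho$. Both items are linked to $u$. ∎

The next lemma bounds the cost of making $T^*$ respect an imperfect split.

**Lemma 4.** *Let $f:U\to p$ fix each member of $p$, and let $M=\{v\in U:f(v)\ne T^*_p(v)\}$. There is a tree $T'$ on $U$ that respects $f$ and agrees with $T^*$ on every quartet of $U\setminus M$. If moreover $g(u,v)\le\lambda$ whenever $f(u)\ne f(v)$, then*
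$$D(T',T^*|U)\le7\lambda\,w(M)W_3 .$$

*Proof.* Restrict the rooted tree $T^*$ to each class $U_i$, resolving a root with three children arbitrarily. Join the three rooted trees at a new node to obtain $T'$. For each node $x\ne z$ of $T^*$, the members of $U_i$ below $x$, if there are any, are cut off by an edge of $T'$.

Call a pair in a quartet $q\subset U$ a *cherry* if its lowest common ancestor is not $z$ and is an ancestor of neither other member of $q$. Every quartet has one or two cherries, and a cherry determines $T^*|q$. If $f$ is constant on a cherry of $q$, then $T'|q=T^*|q$.

Suppose that $q$ is *changed*, meaning $T'|q\ne T^*|q$. Then $f$ separates each cherry of $q$. Since a cherry lies within one branch at $z$, each contains a member of $M$. This proves the first claim.

For $v\in M$, let
$$\Gamma_v=\{x\in[z,v]:\mu([z,x])\le\lambda\},$$
so that $\mu(\Gamma_v)\le\lambda$. If $\{v,y\}$ is a cherry of a changed quartet and $v\in M$, the hypothesis shows that $v\wedge y$ and all its ancestors lie in $\Gamma_v$.

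*Changed quartets with one cherry.* Let the cherry be $\{v,y\}$ with $v\in M$, and let the other members be $u,u'$. The nodes $y\wedge u$ and $y\wedge u'$ are ancestors of $v\wedge y$. So is $u\wedge u'$, because $\{u,u'\}$ is not a cherry. The median of $q\setminus\{v\}$ is the deepest of these three nodes, and hence lies in $\Gamma_v$. These quartets have total weight at most
$$\sum_{v\in M}w_vW_3\,\mu(\Gamma_v)\le\lambda w(M)W_3 .$$

*Changed quartets with two cherries.* For distinct items $y,y'$, let $A(y,y')$ be the set of $v\in M\setminus\{y,y'\}$ such that $v\wedge y$ lies in $\Gamma_v$ and is strictly below $y\wedge y'$. The cherries can be written $\{v,y\}$ and $\{v',y'\}$, with $v\in A(y,y')$ and $v'\in A(y',y)$. The total weight is therefore at most
$$\sum_{\{y,y'\}}w_yw_{y'}\,w(A(y,y'))\,w(A(y',y))\le\frac12\sum_{(y,y')}w_yw_{y'}\,w(A(y,y'))^2 .$$
Take $u,v\in A(y,y')$, possibly equal, named so that $u\wedge y$ is at least as high as $v\wedge y$. Then $\mathrm{med}_{T^*}(\{u,y,y'\})=u\wedge y\in\Gamma_v$. The last display is thus at most
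$$\sum_{v\in M}w_v\sum_{(u,y,y')\text{ distinct}}w_uw_yw_{y'}\,\mathbf 1\{\mathrm{med}_{T^*}(\{u,y,y'\})\in\Gamma_v\}\le6\lambda w(M)W_3 .$$
Adding the two cases completes the proof. ∎

**Lemma 5.** *Draw a probe $p$ and, independently, a quartet $q$ with probability $\omega(q)/W$. With probability at least $1/35$, no branch of $T^*$ at $\mathrm{med}_{T^*}(p)$ contains more than two members of $q$.*

*Proof.* Condition on the multiset union of $p$ and $q$. It has seven elements, with multiplicities at most two. It has at most $\binom73=35$ decompositions into a probe and a quartet, and these are equally likely. It suffices to find one good decomposition.

Orient each edge of $T^*$ towards the side holding at least four of the seven elements. A sink exists, and it is not a leaf. Each of its branches holds between one and three elements, and so at most one repeated item. Form $p$ by taking one item from each branch, choosing the repeated item when there is one. The four remaining elements are distinct, and at most two lie in any branch. ∎

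We now analyse the two subroutines. Write $L_i^*$ and $W^{(i)}$ for the optimal loss and the total quartet weight of child $i$.

**Lemma 6.** *The output of `rough` satisfies $\mathbb EL/W\le3\nu^{1/160}+\tau$. Consequently, if step 2 is successful, then $\nu\le\hat\nu\le6\nu^{1/160}+5\tau$.*

*Proof.* In one split of `rough`, $\mathbb E\,w(M)W_3=4L^*$ by (3). The quartets that meet $M$ weigh at most $w(M)W_3$. Lemmas 4 and 5, with (2) and (5), give
$$\mathbb E\Big[L_0+\sum_iL_i^*\Big]\le5L^*,\qquad \mathbb E\sum_iW^{(i)}\le\tfrac{34}{35}W+4L^* .$$
Since $5\cdot9^{j-1}+4\le9^j$, induction on $j$ shows that $\mathbb EL\le9^jL^*+(34/35)^jW$ for every $j$ not exceeding the depth.

Take the largest such $j$ with $9^j\le\nu^{-1/2}$. The first term is at most $\sqrt\nu\,W$. If $j$ equals the depth, the second is at most $\tau W$. Otherwise it is at most $2\nu^{1/160}W$, because $\log(35/34)/(2\log9)>1/160$. The bounds on $\hat\nu$ follow from its definition. ∎

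**Lemma 7.** *There is an algorithm `dense` with $\mathbb EL\le L^*+30\gamma W$. On $n$ items, it makes $n\,\mathrm{poly}(1/\gamma)$ random draws and queries, and takes further time $n2^{\mathrm{poly}(1/\gamma)}$.*

*Proof.* Let $V_0$ consist of the three heaviest items. Since $4W=\sum_t\omega(t)w(V\setminus t)$, we have $w(V\setminus V_0)\le4m$.

*Step 1: bins.* Let $S$ be a tree and $x$ a map from $V$ to its leaves. Define $L_S(x)$ by charging each quartet its full weight if two of its members have the same image, and otherwise its loss under the pairing given by $S$. Replace each leaf of $S$ by any subtree on its preimage, deleting empty leaves. The resulting tree has loss at most $L_S(x)$.

Draw $T^*$ in the plane and mark $V_0$. Go round the leaves, starting from a marked one. Mark an unmarked leaf whenever the weight met since the last mark, including that leaf, exceeds $\gamma m$. This adds at most $4/\gamma$ marks.

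Every unmarked leaf hangs from an edge of the restriction of $T^*$ to the marked leaves. Those hanging on one side of an edge are consecutive, so each edge carries weight at most $2\gamma m$. Form $S$ by adding one leaf to each edge of this restriction. Let $x^0$ fix the marked items and send every other item to the leaf of its edge.

Quartets with distinct images keep their pairing. By (1), the others weigh at most $\frac12(2\gamma m)(4m)W_2\le4\gamma W$. So $S$ has $O(1/\gamma)$ leaves and $L_S(x^0)\le L^*+4\gamma W$.

*Step 2: candidates.* Partition $V\setminus V_0$ into $J=O(1/\gamma)$ blocks, each a singleton or of weight at most $2\gamma m$. For each block, draw $\mathrm{poly}(1/\gamma)$ probes $t$, and query $t\cup\{v\}$ for every $v\notin t$ in the block.

Enumerate the tree $S$, the images of $V_0$, and, separately for each block, the images of the items in its probes. For each choice, send every $v\notin V_0$ to the leaf that minimises the sum of the empirical charges on its queries, each counted with weight one. This yields $2^{\mathrm{poly}(1/\gamma)}$ candidates.

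*Step 3: one candidate is good.* Define $x^j$ from $x^{j-1}$ by reassigning block $j$ in this way, with the probe images given by $x^{j-1}$. Then $x^J$ is a candidate.

The samples of block $j$ are independent of $x^{j-1}$. By Hoeffding's inequality, moving $v$ alone increases $L_S$ by at most $\gamma w_vW_3$ in expectation. Over all items, this sums to at most $4\gamma W$.

Moving a whole block differs from the sum of its single moves only on quartets with at least two members in the block, and by at most $5\omega(q)$ on each. Summed over the blocks, these quartets weigh at most $4\gamma W$, as in Step 1. Hence $\mathbb EL_S(x^J)\le L^*+28\gamma W$.

Finally, select the best candidate on $\mathrm{poly}(1/\gamma)$ fresh random quartets. This loses at most a further $2\gamma W$ in expectation. ∎

**Lemma 8.** *Condition on successful outcomes of steps 2 and 4, and let $\mathcal A$ be the event that step 5 is successful. Let $T_i$ be the trees returned for the children, and put*
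$$\Delta=266\rho\,w(M)W_3,\qquad X=\Delta+\sum_i\big(L_i(T_i)-L_i^*\big)\ge0 .$$
*Then*
$$\mathbb E[\mathbf 1_{\mathcal A}\Delta]\le4256\rho L^*,\qquad \mathbb E\Big[\mathbf 1_{\mathcal A}\sum_iW^{(i)}\Big]\le0.98W,$$
*and $\sum_iL_i^*\le L^*+\Delta$ on $\mathcal A$. If step 7 is also successful, then*
$$L(\hat T)-L^*\le(1+64\rho^2)X+2\rho L^* .$$

*Proof.* On $\mathcal A$, each group lies in one branch at $z$. A group containing a member of $p$ is sent correctly. Any other group is sent wrongly only if at least half of its weight votes wrongly. Thus $w(M)$ is at most twice the weight of the wrong votes on $p$.

By Lemma 2, conditioning on $p\subset U$ at most doubles the expectation of that weight. Equation (3) gives $\mathbb E[\mathbf 1_{\mathcal A}w(M)]W_3\le16L^*$, which is the first bound. Lemmas 2 and 5 then give
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_iW^{(i)}\Big]\le\big(\tfrac{34}{35}+32\rho^6\big)W+16L^*\le0.98W .$$
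On $\mathcal A$, Lemmas 3 and 4 with $\lambda=38\rho$ show that $L_0+\sum_iL_i^*\le L_U(T^*)+\Delta$. This proves the third claim. By (5) and (2), it also gives
$$L_U(T^\circ)\le L_U(T^*)+X,\qquad D(T^\circ,T^*|U)\le X+2L^* .$$

It remains to bound the cost of reinsertion. Fix $v\in R$ and consider the pointers $(t,T^*_t(v))$ with $t\subset U$. Any two of them meet in $T^*$. By parts (i) and (iii) of Lemma 1, the pairs that do not meet in $T^\circ$ have mass at most $8(X+2L^*)/W$. Part (ii) yields
$$\min_e\mathrm{err}(v,e)\le\eta_U(v)+\sqrt{8(X+2L^*)/W},$$
where $\eta_U(v)=\mathbb P(t\subset U,\ Y_t(v)\ne T^*_t(v))$. The chosen edge is within $2\tau$ of this minimum.

We have $L_U(T^*)+\sum_{v\in R}w_vW_3\eta_U(v)\le L^*$, since these terms concern disjoint sets of quartets. By (1) and Lemma 2, the quartets with at least two members in $R$ weigh at most $w(R)^2W_2/2\le16\rho^6w(R)W_3$. Therefore
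$$L(\hat T)-L^*\le X+\frac{32L^*}{\rho^2}\Big(\sqrt{8(X+2L^*)/W}+2\tau+16\rho^6\Big).$$
Now use $\sqrt{8y}\le\rho^4+2y/\rho^4$ and (8). The right-hand side is at most $X+64\rho^2(X+2L^*)+33\rho^2L^*$, which gives the last claim. ∎

*Proof of the loss bounds in Theorem 1.* Let $\varphi(x)=\epsilon x-Kx^{1+\alpha}$ on $[0,\theta]$, extended by its tangent beyond $\theta$. By (7), $\varphi$ is concave with $\epsilon/2\le\varphi'\le\epsilon$. Put $F(L,W)=W\varphi(L/W)$, with $F(0,0)=0$, and
$$\Phi_r(L,W)=F(L,W)+rK\rho_0L+h_rW,\qquad h_r=0.99^r+100\zeta .$$
For $r\le r_0$, the function $\Phi_r$ is concave and positively homogeneous, hence superadditive. It is nondecreasing in both variables and $2$-Lipschitz in $L$.

We prove by induction that, on every instance, a call with remaining depth $r$ satisfies
$$\mathbb EL(\hat T)-L^*\le\Phi_r(L^*,W). \tag{9}$$
This is clear if $r=0$ or if there are at most three items. Otherwise, the event that some step of the call is unsuccessful contributes at most $\zeta W$. Condition on a successful outcome of step 2.

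*Case 1: $\hat\nu>\theta/2$.* Lemma 6 and $5\tau\le\theta/4$ give $\nu\ge(\theta/24)^{160}$. By Lemma 7, the expected excess loss is at most $30\gamma W\le\epsilon L^*/2\le F(L^*,W)$.

*Case 2: $\hat\nu\le\theta/2$.* Condition also on a successful outcome of step 4. The induction hypothesis, superadditivity, Jensen's inequality and Lemma 8 give
$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal A}X]&\le4256\rho L^*+\Phi_{r-1}(L^*+4256\rho L^*,\,0.98W)\\&\le12768\rho L^*+\Phi_{r-1}(L^*,0.98W).\end{aligned}$$
By the last claim of Lemma 8 and $\rho\le1/100$, the successful outcomes contribute at most
$$13000\rho L^*+F(L^*,0.98W)+(r-1)K\rho_0L^*+0.99h_{r-1}W .$$
Lemma 6 gives $\rho\le2\nu^\alpha+2\rho_0$. Since $\nu/0.98\le\theta$, the choice (6) gives
$$F(L^*,0.98W)=F(L^*,W)-26000\,\nu^\alpha L^* .$$
As $K\ge26000$, the contribution is at most $F(L^*,W)+rK\rho_0L^*+0.99h_{r-1}W$.

Since $0.99h_{r-1}+\zeta=h_r$, both cases yield (9). For the initial instance, (7) gives $\Phi_{r_0}(L^*,W)\le2\epsilon L^*+\xi$.

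For the statement in probability, suppose that $L(\hat T)>(1+\epsilon)L^*$. If $L^*<1/4$, then $\hat T\ne T^*$ implies $D(\hat T,T^*)\ge1$, and (2) gives $L(\hat T)-L^*\ge1/2$. In every case, therefore, $L(\hat T)-L^*\ge\epsilon\max\{L^*,1/4\}$. With parameters $(\epsilon/40,\epsilon/80)$, the expected excess is at most $\epsilon L^*/20+\epsilon/80$. Markov's inequality bounds the failure probability by $1/10$. ∎

## C Proof of the query and time bounds

By (7), $r_0=O(\Lambda)$ and $1/\gamma=\mathrm{poly}(1/\epsilon)$, while $1/\rho_0$, $1/\tau$ and $s$ are $\mathrm{poly}(\Lambda/\epsilon)$. Also $\rho\ge\rho_0$ always holds, since $\hat\nu\ge2\tau$.

**Size of the recursion** If a call on $n'$ items has children of sizes $n_i$, then $\sum_i(n_i-2)\le n'-3$. The calls at any one depth that have at least four items thus have total size at most $2n$. The same bound holds for the set of all calls to `dense`, and the same argument applies within `rough`.

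**Drawing and querying** Splitting never increases the total weight, so all weights have $O(\Lambda)$ bits. In each call we tabulate $W_1,\dots,W_4$ for every prefix of the list of items. A probe or a quartet is then drawn, largest index first, by at most four binary searches. A query is passed to the initial instance by replacing merged items one level at a time. It costs one original query and time $\mathrm{poly}(\Lambda/\epsilon)$.

**Cost of a call** On $n'$ items, steps 2 and 4 cost $n'\mathrm{poly}(\Lambda/\epsilon)$. Step 5 compares each item with itself and with at most $\lceil1/\rho\rceil$ centres, so it obeys the same bound.

For step 7, root $T^\circ$ at a leaf and number its edges in depth-first order. Each branch is an interval or the complement of one, and is found by lowest common ancestor queries. The best edge for an item is then obtained by sorting $O(s)$ endpoints.

Summing over the $r_0$ levels and adding the cost given by Lemma 7 completes the proof of Theorem 1. ∎

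## D Proof of the lower bound

*Step 1: the term $n\log n$.* If the labels are those of a tree, then $L^*=0$ and that tree must be returned. For fixed internal randomness, the algorithm has at most $3^Q$ possible outputs. There are $(2n-5)!!$ trees, so $3^Q\ge\frac23(2n-5)!!$ and $Q=\Omega(n\log n)$. This also proves the theorem when $\epsilon>1/9$.

*Step 2: the term $n/\epsilon^2$.* Let $\epsilon\le1/9$ and draw $\sigma\in\{\pm1\}^V$ uniformly. Call a quartet *balanced* if it has two items of each sign. On a balanced quartet, give probability $1/3+6\epsilon$ to the pairing by sign, and $1/3-3\epsilon$ to each other pairing. All other labels are uniform.

Let $Z(\sigma,T)$ be the fraction of all quartets that are balanced and are not paired by sign in $T$. Some tree has $Z=0$, so $L(T)-L^*=9\epsilon WZ(\sigma,T)$. Also $L^*\le2W/3$. A successful output therefore has $Z\le2/27<1/8$.

Let $P$ be the joint law of $(\sigma,\hat T)$, and let $P_0$ be their joint law when all labels are uniform. For fixed $T$, the variable $Z$ has mean $1/4$, and changing one sign alters it by at most $4/n$. Under $P_0$ the output is independent of $\sigma$, so McDiarmid's inequality gives $P_0(Z\le1/8)\le e^{-n/512}$. By assumption, $P(Z\le1/8)\ge2/3$.

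Each label distribution has $\chi^2$ divergence at most $162\epsilon^2$ from the uniform one. The chain rule and the data processing inequality give
$$162\epsilon^2Q\ge\mathrm{KL}(P\,\|\,P_0)\ge\frac23\cdot\frac n{512}-\log2 .$$
Hence $Q=\Omega(n/\epsilon^2)$ for large $n$. ∎
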